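\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb}

\spnewtheorem{observation}{Observation}{\bfseries}{\itshape}
\newcommand{\ta}{\text{\normalfont tree-$\alpha$}}
\newcommand{\pa}{\text{\normalfont path-$\alpha$}}
\newcommand{\pw}{\text{\normalfont pw}}
\newcommand{\tw}{\text{\normalfont tw}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tl}{\tilde{\lambda}}

\begin{document}
\title{Short Proofs of Subexponential and Parameterized Mixing Bounds for Glauber Dynamics on Independent Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Short Proofs of Mixing Bounds for Glauber Dynamics}
\institute{}
\maketitle

\begin{abstract}
The hard-core model with fugacity $\lambda$ gives each independent set $I$ of a graph a probability proportional to $\lambda^{|I|}$, and the Glauber dynamics samples from it by updating one vertex at a time. Marin proved that, at every fugacity, this chain mixes in subexponential time on ball graphs and on other classes with clique-based separators. The same work gives tight bounds in terms of the path- and tree-independence numbers.

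We give short proofs of these results. The subexponential bound and the bound for the tree-independence number follow by induction from one inequality, which compares the Poincar\'e constant of a graph $G$ with that of $G-S$. The inequality is proved by a telescoping sum, with no canonical paths, block dynamics or boundary conditions. The quasi-polynomial lower bound follows from a two-line recursion on a ternary tree. This recursion also shows that the mixing time is not fixed-parameter tractable in the treewidth.
\end{abstract}

\section{Introduction}

\subsection{Glauber Dynamics}

Let $G$ be a graph on $n$ vertices, and let $\cI(G)$ be the family of its \emph{independent sets}, the vertex sets that span no edge. For a \emph{fugacity} $\lambda>0$, the \emph{hard-core model} is the distribution on $\cI(G)$ defined by
$$
\pi_{G,\lambda}(I)=\frac{\lambda^{|I|}}{Z_G(\lambda)},\qquad Z_G(\lambda)=\sum_{J\in\cI(G)}\lambda^{|J|}.
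$$
From a state $I$, the \emph{Glauber dynamics} picks a uniform vertex $v$. It proposes $I\cup\{v\}$ with probability $\frac{\lambda}{1+\lambda}$ and $I\setminus\{v\}$ otherwise, and it accepts if the proposed set is independent. The \emph{mixing time} $\tau_{G,\lambda}$ is the least number of steps after which the chain is within total variation distance $\frac14$ of $\pi_{G,\lambda}$ from every start. We write $\tl=\max(\lambda,1/\lambda)$.

Bounds that hold at every fugacity need some structure in $G$. Polynomial bounds were obtained by Bez\'akov\'a and Sun~\cite{BS} for chordal graphs with bounded separators, by Dyer, Greenhill and M\"uller~\cite{DGM} for bounded bipartite pathwidth, and by Eppstein and Frishberg~\cite{EF} for bounded treewidth. Marin~\cite{Marin} treated dense graphs whose separators may have many vertices but contain few independent sets. The proofs there build canonical paths along a decomposition of the whole graph and estimate the congestion of each kind of transition. We start from a more local question.

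\begin{center}
\fbox{By how much can putting back a deleted set of vertices slow down the Glauber dynamics?}
\end{center}

\subsection{Separators and Decompositions}

A \emph{tree decomposition} of $G$ assigns a \emph{bag} $X_t\subseteq V(G)$ to each node $t$ of a tree, so that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. It is a \emph{path decomposition} if the tree is a path. Its \emph{width} is $\max_t|X_t|-1$, and its \emph{independence number} is $\max_t\alpha(G[X_t])$, where $\alpha$ is the largest size of an independent set. Minimizing the width gives the treewidth $\tw(G)$ and the pathwidth $\pw(G)$. Minimizing the independence number gives $\ta(G)$ and $\pa(G)$; see~\cite{DMS}.

Recursion on separators is a familiar way to bound a spectral gap. It was used on trees by Berger, Kenyon, Mossel and Peres~\cite{BKMP} and by Jerrum, Son, Tetali and Vigoda~\cite{JSTV}. The work closest to ours is that of Chen~\cite{Chen}, who simplified~\cite{EF} by factorizing the variance along balanced separators. That framework needs two estimates under every boundary condition: a factorization between the separator and the rest, and a factorization inside the separator. The tools given for these steps come from spectral independence, and the second one~\cite[Lemma~3.6]{Chen} loses a factor exponential in the number of vertices of the separator. In a ball graph this number can be linear in $n$.

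We keep the recursion, and we keep the idea of emptying the separator from Marin's paths. The simplification is to compare $G$ directly with $G-S$. The only configuration on $S$ on which we ever condition is the empty one, and neither factorization is needed.

\subsection{Contributions and organization}

Section~\ref{sec:prelim} collects the tools. In Section~\ref{sec:geo} we prove the main theorem of~\cite{Marin}, in its general form for clique-based separators. For balls it reads as follows.

\begin{theorem}[Marin]\label{thm:balls}
Fix $d\geqslant2$. For every intersection graph $G$ of $n$ balls in $\mathbb{R}^d$ and every $\lambda>0$,
$$\tau_{G,\lambda}=(2\tl)^{O(n^{1-1/d})}.$$
\end{theorem}

Section~\ref{sec:param} contains the parameterized bounds. The tree case is a second application of the same recursion. The path case uses Marin's sweep through the bags, with a shorter analysis.

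\begin{theorem}[Marin]\label{thm:param}
Let $G$ have $n$ vertices, and let $\lambda>0$ and $b\geqslant2$.
\begin{itemize}
\item If $\pa(G)$ is attained by a path decomposition with bags of size at most $b$, then $\tau_{G,\lambda}=(b\tl)^{O(\pa(G))}\cdot n^{O(1)}$.
\item If $\ta(G)$ is attained by a tree decomposition with bags of size at most $b$, then $\tau_{G,\lambda}=n^{O(\ta(G))\cdot\ln(b\tl)}$.
\end{itemize}
\end{theorem}

The condition $b\geqslant2$ is automatic once $G$ has an edge. In Section~\ref{sec:lower} we prove the lower bound by which Marin answered a question of~\cite{DGM}, with an explicit constant.

\begin{theorem}[Marin]\label{thm:lower}
For each integer $t\geqslant1$ there are infinitely many graphs $G$ with $\ta(G)=2t$ such that, with $n=|V(G)|$,
$$\tau_{G,\lambda}\geqslant(\lambda n)^{t\ln(n)/20}\qquad\text{for all }\lambda\geqslant1.$$
\end{theorem}

The original proof combines an isoperimetric inequality for binary trees with a count of nearly maximum independent sets. We replace both by a version of the recursive majority that was used in~\cite{BKMP} for the Ising model. The same argument gives a negative answer to the question, asked in~\cite{EF} and again in~\cite{Marin}, of whether the mixing time is at most $f(\tw(G))\cdot n^{O(1)}$.

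\begin{theorem}\label{thm:tw}
For each integer $t\geqslant15$ there are infinitely many graphs $G$ with $\tw(G)<4t$ such that, with $n=|V(G)|$,
$$\tau_{G,\lambda}\geqslant n^{t\ln(1+\lambda)/5}\qquad\text{for all }\lambda\geqslant1.$$
\end{theorem}

No result of~\cite{Marin} is used. We rely on three textbook inequalities, stated in Section~\ref{sec:prelim}, and on the same geometric separator theorems as~\cite{Marin}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graphs and Partition Function}

\paragraph{Notations.} We fix $\lambda$ and write $\pi=\pi_{G,\lambda}$. For $S\subseteq V(G)$ we write $Z_S=Z_{G[S]}(\lambda)$; this is at least $1$ and increases with $S$. Inside an expectation, $I$ is a sample from $\pi$. For a random variable $U$ and an event $\mathcal{A}$, we put $\|U\|=(\E U^2)^{1/2}$ and $\E[U;\mathcal{A}]=\E[U\mathbf{1}_{\mathcal{A}}]$. A one-vertex graph mixes in at most one step, so bounds on $\tau_{G,\lambda}$ are stated for $n\geqslant2$.

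\paragraph{Emptying a set.} Conditioned on $I\cap S=\emptyset$, the set $I$ follows the hard-core model on $G-S$. The next lemma compares this conditioning with simply erasing $S$ from $I$.

\begin{lemma}\label{lem:erase}
For every $S\subseteq V(G)$ and every $h:\cI(G)\to[0,\infty)$,
$$
\E\,h(I\setminus S)\leqslant Z_S\,\E[h(I);\,I\cap S=\emptyset]\leqslant Z_S\,\E\,h(I).
$$
\end{lemma}

\begin{proof}
Let $J\in\cI(G-S)$. Every independent set $I$ with $I\setminus S=J$ is of the form $J\cup D$ with $D\in\cI(G[S])$, and has probability $\lambda^{|D|}\pi(J)$. Hence $\Pr(I\setminus S=J)\leqslant Z_S\,\pi(J)$. Multiply by $h(J)$ and sum over $J$.\qed
\end{proof}

\subsection{Conductance}

We use the standard bottleneck bound~\cite[Section~7.2]{LP} in the following form. If $\Omega_0,\Omega_1\subseteq\cI(G)$ are nonempty, $\pi(\Omega_1)\leqslant\frac12$, and every transition that leaves $\Omega_1$ ends in $\Omega_0$, then
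\begin{equation}\label{eq:bottleneck}
\tau_{G,\lambda}\geqslant\frac{\pi(\Omega_1)}{4\,\pi(\Omega_0)}.
\end{equation}

\subsection{Poincar\'e Constant}

For $f:\cI(G)\to\mathbb{R}$, let $\partial_vf(I)=f(I)-f(I\setminus\{v\})$. Define $\gamma(G)$ as the least nonnegative number such that
$$
\Var f(I)\leqslant\gamma(G)\sum_{v\in V(G)}\|\partial_vf(I)\|^2\qquad\text{for all }f.
$$
The graph with no vertex has $\gamma=0$. The one-vertex graph has $\gamma\leqslant1$, because $\Var f(I)\leqslant\|f(I)-f(\emptyset)\|^2$. We recall two standard facts.

\paragraph{Mixing time.} An irreducible reversible chain with nonnegative eigenvalues and spectral gap $g$ has mixing time at most $g^{-1}\ln(4/\min\pi)$~\cite[Section~12.2]{LP}. The Glauber dynamics is an average of orthogonal projections in $L^2(\pi)$, so its eigenvalues are nonnegative. Its Dirichlet form is $\frac{1}{n(1+\lambda)}\sum_v\|\partial_vf(I)\|^2$, so $g^{-1}=n(1+\lambda)\gamma(G)$. Since $\min\pi\geqslant(2\tl)^{-n}$, the logarithm is at most $(n+2)\ln(2\tl)\leqslant3n\tl$. Therefore
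\begin{equation}\label{eq:mix}
\tau_{G,\lambda}\leqslant6n^2\tl^2\,\gamma(G).
\end{equation}

\paragraph{Disjoint unions.} Let $(A,B)$ be a partition of $V(G)$ with no edge between $A$ and $B$. Then $I\cap A$ and $I\cap B$ are independent hard-core samples, and the Efron--Stein inequality~\cite[Section~3.1]{BLM} gives
$$
\Var f(I)\leqslant\E\Var\big(f(I)\mid I\cap B\big)+\E\Var\big(f(I)\mid I\cap A\big).
$$
The first term is at most $\gamma(G[A])\sum_{v\in A}\|\partial_vf(I)\|^2$, and the second is at most $\gamma(G[B])\sum_{v\in B}\|\partial_vf(I)\|^2$. Splitting off one component at a time, we get
\begin{equation}\label{eq:product}
\gamma(G)\leqslant\max\{\gamma(H): H\text{ is a component of }G\},
\end{equation}
where an empty maximum is $0$.

\section{Subexponential Mixing Time on Geometric Graphs}\label{sec:geo}

We first note that a clique-based separator has a small partition function. We then show that this is the only property of the separator that matters, apart from its balance.

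\subsection{Clique-based separators}

Let $0<a<1$. A set $S\subseteq V(G)$ is \emph{$a$-balanced} if each component of $G-S$ has at most $an$ vertices. It is an \emph{$(a,w)$-clique-based separator} if, in addition, it is a union of nonempty cliques $C_1,\dots,C_r$ with $\sum_i\log_2(1+|C_i|)\leqslant w$.

\begin{observation}\label{obs:clique}
An $(a,w)$-clique-based separator $S$ satisfies $Z_S\leqslant(2\tl)^w$.
\end{observation}

\begin{proof}
An independent set takes at most one vertex from each clique, and $r\leqslant w$. Thus $Z_S\leqslant\prod_i(1+\lambda|C_i|)\leqslant\tl^r\prod_i(1+|C_i|)\leqslant(2\tl)^w$.\qed
\end{proof}

\subsection{Bounding the mixing time}

The following inequality is the core of the proof.

\begin{lemma}\label{lem:key}
For every graph $G$ and every $S\subseteq V(G)$,
$$\gamma(G)\leqslant Z_S\,\big(\gamma(G-S)+|S|\big).$$
\end{lemma}

\begin{proof}
Let $S=\{v_1,\dots,v_s\}$ and $\gamma'=\gamma(G-S)$. Given $f$, let $\bar f$ be the mean of $f(I)$ conditioned on $I\cap S=\emptyset$. Erasing the vertices of $S$ one by one gives
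$$
f(I)-\bar f=\big(f(I\setminus S)-\bar f\,\big)+\sum_{j=1}^s\partial_{v_j}f\big(I\setminus\{v_1,\dots,v_{j-1}\}\big).
$$
By Lemma~\ref{lem:erase}, the $j$-th term of the sum has squared norm at most $Z_S\|\partial_{v_j}f(I)\|^2$. By Lemma~\ref{lem:erase} and the definition of $\gamma'$,
$$
\|f(I\setminus S)-\bar f\|^2\leqslant Z_S\,\E\big[(f(I)-\bar f)^2;\,I\cap S=\emptyset\big]\leqslant Z_S\,\gamma'\sum_{v\notin S}\E\big[(\partial_vf(I))^2;\,I\cap S=\emptyset\big].
$$
Drop the last indicator. The triangle inequality and Cauchy--Schwarz then yield
\begin{align*}
\Var f(I)\leqslant\|f(I)-\bar f\|^2
&\leqslant Z_S\bigg(\Big(\gamma'\sum_{v\notin S}\|\partial_vf(I)\|^2\Big)^{1/2}+\sum_{v\in S}\|\partial_vf(I)\|\bigg)^2\\
&\leqslant Z_S\,(\gamma'+s)\sum_{v\in V(G)}\|\partial_vf(I)\|^2,
\end{align*}
as required.\qed
\end{proof}

\begin{lemma}\label{lem:iterate}
Let $0<a<1$ and let $z:[2,\infty)\to[1,\infty)$ be non-decreasing. Suppose that each induced subgraph of $G$ with $m\geqslant2$ vertices has an $a$-balanced set $S$ with $Z_S\leqslant z(m)$. Then
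$$
\gamma(G)\leqslant n\,\Phi(n),\qquad\text{where }\ \Phi(x)=\prod_{i\geqslant0\,:\ a^ix\geqslant2}z(a^ix).
$$
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n\leqslant1$ being known. For $n\geqslant2$, take the set $S$ given for $G$ itself. A component of $G-S$ has at most $\min(an,n-|S|)$ vertices, and $\Phi\geqslant1$ is non-decreasing. So Lemma~\ref{lem:key} and~\eqref{eq:product} give
$\gamma(G)\leqslant z(n)\big((n-|S|)\Phi(an)+|S|\big)\leqslant n\,z(n)\Phi(an)=n\,\Phi(n)$.\qed
\end{proof}

\paragraph{Main result.} It remains to sum a geometric series.

\begin{theorem}[Marin]\label{thm:general}
Let $0<a<1$, $c,\beta>0$ and $\delta\geqslant0$. Let $\mathcal{C}$ be a hereditary class in which each graph with $m\geqslant2$ vertices has an $(a,cm^\beta\ln^\delta m)$-clique-based separator. For every $n$-vertex graph $G\in\mathcal{C}$ and every $\lambda>0$,
$$
\tau_{G,\lambda}\leqslant6n^3\tl^2\,(2\tl)^{\frac{c}{1-a^\beta}n^\beta\ln^\delta n}=(2\tl)^{O(n^\beta\ln^\delta n)}.
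$$
\end{theorem}

\begin{proof}
By Observation~\ref{obs:clique}, Lemma~\ref{lem:iterate} applies with $z(x)=(2\tl)^{cx^\beta\ln^\delta x}$. The exponent of $2\tl$ in $\Phi(n)$ is at most $cn^\beta\ln^\delta(n)\sum_{i\geqslant0}a^{i\beta}$, and~\eqref{eq:mix} gives the inequality. The prefactor is absorbed because $6n^3\tl^2\leqslant(2\tl)^{3+3\log_2n}$.\qed
\end{proof}

De Berg, Bodlaender, Kisfaludi-Bak, Marx and van der Zanden~\cite{dB20} proved that, for fixed $d\geqslant2$, the intersection graph of $m$ convex fat objects in $\mathbb{R}^d$ has an $(a,O(m^{1-1/d}))$-clique-based separator with a constant $a<1$. The same holds for similarly sized fat objects. By~\cite{dB23}, map graphs and intersection graphs of pseudo-disks have such separators with $w=O(\sqrt m)$ and $w=O(m^{2/3}\ln m)$, respectively. All these classes are hereditary.

\begin{corollary}
For every $\lambda>0$, the mixing time is $(2\tl)^{O(n^{1-1/d})}$ on intersection graphs of convex or similarly sized fat objects in $\mathbb{R}^d$. It is $(2\tl)^{O(\sqrt n)}$ on map graphs, and $(2\tl)^{O(n^{2/3}\ln n)}$ on intersection graphs of pseudo-disks.
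\end{corollary}

Balls are convex and fat, so Theorem~\ref{thm:balls} is proved.

\section{Parameterized Mixing Time}\label{sec:param}

We bound $\gamma(G)$ in terms of the largest partition function of a bag, first for trees and then for paths. Theorem~\ref{thm:param} follows by estimating this quantity.

\begin{lemma}\label{lem:tree}
If $G$ has a tree decomposition with $Z_X\leqslant M$ for every bag $X$, then $\gamma(G)\leqslant n^{1+\log_2M}$.
\end{lemma}

\begin{proof}
We recall why each induced subgraph $H$, say on $m\geqslant2$ vertices, has a $\frac12$-balanced set inside a bag. Restrict the bags to $V(H)$, root the tree, and let $V_t$ be the union of the bags at $t$ and below. Take a deepest node $t$ with $|V_t|>m/2$. A component of $H-X_t$ is either disjoint from $V_t$ or contained in $V_{t'}$ for a child $t'$ of $t$, so it has at most $m/2$ vertices.

Now apply Lemma~\ref{lem:iterate} with $a=\frac12$ and $z\equiv M$. The product $\Phi(n)$ has at most $\log_2n$ factors.\qed
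\end{proof}

\begin{lemma}\label{lem:path}
If $G$ has a path decomposition with $Z_X\leqslant M$ for every bag $X$, then $\gamma(G)\leqslant2nM^2$.
\end{lemma}

\begin{proof}
After inserting subsets of bags and removing repetitions, the bags are $\emptyset=X_0,X_1,\dots,X_{2n}=\emptyset$, where $X_{s-1}$ and $X_s$ differ in one vertex $v_s$. Each vertex enters once and leaves once. Let $L_s$ and $R_s$ consist of the vertices that occur only before $X_s$ and only after $X_s$, respectively. They partition $V(G)\setminus X_s$, and no edge joins them. For two independent samples $I,J$ from $\pi$, put
$$W_s=(J\cap L_s)\cup(I\cap R_s)\in\cI(G),$$
so that $W_0=I$ and $W_{2n}=J$.

Let $\mathcal{A}$ be the event that $I$ and $J$ both avoid $X_s$. The hard-core model on $G-X_s$ is a product over $L_s$ and $R_s$, so $W_s$ and $I$ have the same law conditioned on $\mathcal{A}$. Moreover $W_s$ depends only on $I\setminus X_s$ and $J\setminus X_s$. Applying Lemma~\ref{lem:erase} to $I$ and then to $J$, we get for every $h\geqslant0$
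$$
\E\,h(W_s)\leqslant M^2\,\E[h(W_s);\mathcal{A}]=M^2\,\E[h(I);\mathcal{A}]\leqslant M^2\,\E\,h(I).
$$
The difference $f(W_{s-1})-f(W_s)$ is $\partial_{v_s}f(W_{s-1})$ if $v_s$ enters at step $s$, and $-\partial_{v_s}f(W_s)$ if it leaves. Its norm is therefore at most $M\|\partial_{v_s}f(I)\|$. Summing over $s$,
$$
2\Var f(I)=\|f(I)-f(J)\|^2\leqslant\Big(2M\sum_v\|\partial_vf(I)\|\Big)^2\leqslant4nM^2\sum_v\|\partial_vf(I)\|^2,
$$
which proves the lemma.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:param}]
A bag $X$ with $|X|\leqslant b$ and $\alpha(G[X])\leqslant k$ satisfies
$$Z_X\leqslant\sum_{j=0}^k(b\lambda)^j\leqslant(1+b\lambda)^k\leqslant(b\tl)^{2k}.$$
For $k=\pa(G)$, Lemma~\ref{lem:path} and~\eqref{eq:mix} give $\tau_{G,\lambda}\leqslant12n^3(b\tl)^{4k+2}$. For $k=\ta(G)$, Lemma~\ref{lem:tree} and~\eqref{eq:mix} give $\tau_{G,\lambda}\leqslant6\tl^2n^{3+2k\log_2(b\tl)}\leqslant n^{10k\log_2(b\tl)}$, where we used $n,b\geqslant2$ and $k\geqslant1$.\qed
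\end{proof}

Using $Z_X\leqslant(1+\lambda)^{|X|}$ instead, we recover the pathwidth bound of~\cite{Marin} and the treewidth bound of~\cite{EF,Chen}:
\begin{equation}\label{eq:width}
\tau_{G,\lambda}\leqslant12\tl^2n^3(1+\lambda)^{2\pw(G)+2},\qquad
\tau_{G,\lambda}\leqslant6\tl^2n^{3+(\tw(G)+1)\log_2(1+\lambda)}.
\end{equation}

\section{Lower Bounds on the Mixing Time}\label{sec:lower}

Both lower bounds come from one family of graphs. Up to relabelling, it is Marin's construction, which builds on~\cite{dBJM}, with a ternary tree in place of a binary one. The change lets us cut the state space by taking medians.

\subsection{A bottleneck on the ternary tree}

Let $T_k$ be the complete rooted ternary tree with $k$ levels; it has $(3^k-1)/2$ nodes. Given a nonempty graph $Y$, define $G_k(Y)$ as follows. Take two copies $Y_u^+$ and $Y_u^-$ of $Y$ for each node $u$. Add all edges between $Y_u^+$ and $Y_v^-$ whenever $u=v$ or $uv\in E(T_k)$. This graph has $(3^k-1)|V(Y)|$ vertices.

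\begin{lemma}\label{lem:structure}
For $k\geqslant2$, we have $\ta(G_k(Y))=2\alpha(Y)$ and $\tw(G_k(Y))<4|V(Y)|$.
\end{lemma}

\begin{proof}
Put in the bag of $u$ the copies of $Y$ at $u$ and at its parent, if it has one. This is a tree decomposition with bags of size at most $4|V(Y)|$. An independent set in a bag meets copies of only one sign, so it has at most $2\alpha(Y)$ vertices.

Conversely, a non-root bag contains an induced complete bipartite graph with sides of size $2\alpha(Y)$, and every tree decomposition has a bag containing one of the sides. Indeed, if the subtrees of the vertices of the first side meet pairwise, they have a common node. If two of them are disjoint, the path between these two lies in the subtree of every vertex of the second side.\qed
\end{proof}

\begin{lemma}\label{lem:slow}
If $\theta=Z_Y(\lambda)-1$ is at least $144$, then $\tau_{G_k(Y),\lambda}\geqslant(\theta/144)^k$.
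\end{lemma}

\begin{proof}
Given an independent set, label a node $u$ by $1$ if the set meets $Y_u^+$, by $-1$ if it meets $Y_u^-$, and by $0$ otherwise. The labellings that arise are those in which no edge of $T_k$ joins a $1$ to a $-1$. Under $\pi$, such a labelling with $j$ nonzero labels has probability proportional to $\theta^j$. Call this law $\nu_k$; it is the Widom--Rowlinson model on $T_k$, and it is invariant under changing all signs.

Define the \emph{value} of a leaf to be its label, and the value of any other node to be the median of the values of its three children. Let $F$ be the value of the root. Changing all signs turns $F$ into $-F$. A step of the dynamics changes each label by at most $1$, so it changes $F$ by at most $1$. Hence the chain can leave $\{F=1\}$ only by entering $\{F=0\}$. We bound the probability of this last event.

Let $\rho$ be the label of the root, let $\mu_k$ be $\nu_k$ conditioned on $\rho\geqslant0$, and put
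$$p_k=\mu_k(F\leqslant0),\qquad q_k=\mu_k(F=0).$$
Then $p_1=q_1\leqslant1/\theta$. By symmetry, $\nu_k(\rho\geqslant0)\geqslant\frac12$ and $\nu_k(F=0)\leqslant2q_k$.

Let $k\geqslant2$. Given $\rho$, the labellings of the three subtrees below the root are independent. Each has law $\nu_{k-1}$ if $\rho=0$, and law $\mu_{k-1}$ if $\rho=1$. The odds of $\rho=1$ against $\rho=0$ are $\theta\,\nu_{k-1}(\rho\geqslant0)^3\geqslant\theta/8$, so $\mu_k(\rho=0)\leqslant8/\theta$. A median of three numbers is nonpositive only if two of them are. It is zero only if one of them is zero and another is nonpositive. Splitting according to $\rho$, we obtain
$$
p_k\leqslant\frac8\theta+3p_{k-1}^2,\qquad
q_k\leqslant\frac8\theta\cdot3\cdot2q_{k-1}+6\,p_{k-1}\,q_{k-1}.
$$
Since $\theta\geqslant96$, the first inequality gives $p_k\leqslant16/\theta$ by induction. The second then gives $q_k\leqslant(144/\theta)\,q_{k-1}$. Therefore
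$$\pi(F=0)\leqslant2q_k\leqslant\tfrac1{72}(144/\theta)^k\leqslant\tfrac1{72}.$$
By symmetry, $\pi(F=1)=\frac12(1-\pi(F=0))$ lies in $[\frac14,\frac12]$. Apply~\eqref{eq:bottleneck} with $\Omega_1=\{F=1\}$ and $\Omega_0=\{F=0\}$.\qed
\end{proof}

\subsection{Tree-independence number and treewidth}

\begin{proof}[of Theorem~\ref{thm:lower}]
Take any $k$ such that $m=3^k\geqslant\max(t,144^2)$. Let $Y$ be the disjoint union of $t$ cliques of size $m$, and let $G=G_k(Y)$. Then $\ta(G)=2t$ by Lemma~\ref{lem:structure}, and $n=(m-1)tm\leqslant m^3$. For $\lambda\geqslant1$ we have $\theta=(1+\lambda m)^t-1\geqslant(\lambda m)^t\geqslant144^2$. Lemma~\ref{lem:slow} gives
$$
\tau_{G,\lambda}\geqslant\theta^{k/2}\geqslant(\lambda m)^{tk/2}\geqslant(\lambda n)^{tk/6}.
$$
Finally $k/6\geqslant\ln(n)/(18\ln3)\geqslant\ln(n)/20$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:tw}]
Take any $k$ such that $3^k\geqslant t$. Let $Y$ be the edgeless graph on $t$ vertices, and let $G=G_k(Y)$. Then $\tw(G)<4t$ and $n\leqslant9^k$. For $\lambda\geqslant1$, put $x=(1+\lambda)^{t/2}\geqslant2^{15/2}>145$, so that $\theta=x^2-1\geqslant144x$. Lemma~\ref{lem:slow} gives $\tau_{G,\lambda}\geqslant x^k\geqslant n^{t\ln(1+\lambda)/(2\ln9)}$, and $2\ln9<5$.\qed
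\end{proof}

\section{Conclusion}

Erasing a set $S$ from a hard-core sample multiplies no probability by more than $Z_S$. This fact and a telescoping sum give all the upper bounds above. Theorem~\ref{thm:tw} shows that, for fixed $\lambda\geqslant1$, the exponent of the treewidth bound in~\eqref{eq:width} is optimal up to a constant factor.

We leave two questions aside.
\begin{itemize}
\item Lemma~\ref{lem:key} loses one factor $Z_S$, whereas Lemma~\ref{lem:path} loses $M^2$. Is $\gamma(G)\leqslant M\cdot n^{O(1)}$ for path decompositions?
\item Is the exponent $1-1/d$ in Theorem~\ref{thm:balls} optimal for $d\geqslant3$? Marin~\cite{Marin} proposes the $d$-dimensional grid as a candidate.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{dB20} M.~de Berg, H.~L. Bodlaender, S.~Kisfaludi-Bak, D.~Marx, T.~C. van der Zanden. A framework for exponential-time-hypothesis-tight algorithms and lower bounds in geometric intersection graphs. \emph{SIAM J. Comput.} 49 (2020). arXiv:1803.10633.

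\bibitem{dBJM} M.~de Berg, B.~M.~P. Jansen, D.~Mukherjee. Independent-set reconfiguration thresholds of hereditary graph classes. \emph{Discrete Appl. Math.} 250 (2018).

\bibitem{dB23} M.~de Berg, S.~Kisfaludi-Bak, M.~Monemizadeh, L.~Theocharous. Clique-based separators for geometric intersection graphs. \emph{Algorithmica} 85 (2023). arXiv:2109.09874.

\bibitem{BKMP} N.~Berger, C.~Kenyon, E.~Mossel, Y.~Peres. Glauber dynamics on trees and hyperbolic graphs. \emph{Probab. Theory Related Fields} 131 (2005). arXiv:math/0308284.

\bibitem{BS} I.~Bez\'akov\'a, W.~Sun. Mixing of Markov chains for independent sets on chordal graphs with bounded separators. \emph{COCOON} 2020.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{Chen} Z.~Chen. Combinatorial approach for factorization of variance and entropy in spin systems. arXiv:2307.08212, 2023.

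\bibitem{DMS} C.~Dallard, M.~Milani\v{c}, K.~\v{S}torgel. Treewidth versus clique number. II. Tree-independence number. \emph{J. Combin. Theory Ser. B} 164 (2024).

\bibitem{DGM} M.~Dyer, C.~Greenhill, H.~M\"uller. Counting independent sets in graphs with bounded bipartite pathwidth. \emph{Random Structures Algorithms} 59 (2021).

\bibitem{EF} D.~Eppstein, D.~Frishberg. Rapid mixing for the hardcore Glauber dynamics and other Markov chains in bounded-treewidth graphs. \emph{ISAAC} 2023. arXiv:2111.03898.

\bibitem{JSTV} M.~Jerrum, J.-B. Son, P.~Tetali, E.~Vigoda. Elementary bounds on Poincar\'e and log-Sobolev constants for decomposable Markov chains. \emph{Ann. Appl. Probab.} 14 (2004), 1741--1765.

\bibitem{LP} D.~A. Levin, Y.~Peres. \emph{Markov Chains and Mixing Times}, second edition. American Mathematical Society, 2017.

\bibitem{Marin} M.~Marin. Subexponential and parameterized mixing times of Glauber dynamics on independent sets. arXiv:2504.18427, 2025.

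\end{thebibliography}
\end{document}
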